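# Constant-Factor Coordination by Signaling in Metric Ride Sharing Games with Ample Vehicles and Seats

Claude

*Autonomous unpublished manuscript*

## Abstract

Iwase and Shiga introduced ride sharing games and asked how far a mediator's private recommendations can improve their price of anarchy. We study games in which $N$ players have arbitrary origins and destinations, split the cost of each ride equally, and wait for free. Suppose that any two places are joined by a nonstop ride, the lengths form a metric, vehicles and seats never run short, and the number of time periods exceeds a fixed polynomial in the numbers of players and places. We prove that some exactly incentive compatible recommendation policy then costs at most an absolute constant times the optimum. In the same games the price of anarchy can be linear in $N$, and the standard potential argument gives only $O(\log N)$. The mediator makes no payments and only keeps departure times private. An approximately incentive compatible policy with a constant ratio can be computed in polynomial time. The best ratio attainable by signaling can be $\Omega(N)$ if there is only one vehicle, and $\Omega(\log N)$ if the lengths are asymmetric.

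## 1 Introduction

Travelers can share a vehicle only if they use the same road at the same time. An efficient plan for a city therefore asks people to wait, make detours and change vehicles. A platform can propose such a plan, but each traveler remains free to do something cheaper.

Under equal cost sharing, one defection can cause many. When a rider leaves, the others pay more, and another rider may then leave as well. There are two temptations. A player may join a cheaper ride that was planned for other people, or he may skip part of his route by driving alone.

Iwase and Shiga [1] modeled this situation as a ride sharing game and proposed to coordinate the players by signaling. In a two-player example, their mediator reduces the ratio of equilibrium cost to optimal cost from 1.23 to 1.07. Their companion paper [2] lists general bounds and an approximation algorithm as future work.

This study shows that, with metric distances, ample supply and enough time periods, signaling keeps the ratio bounded regardless of the number of players and the shape of the metric. Private departure times remove the first temptation. Most of our work goes into the second, for which we construct routes that are cheap in total and cannot unravel far.

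### 1.1 Related work

With ample supply, a ride sharing game is a congestion game [3] and a timed version of the network design game of Anshelevich et al. [4]. Their potential argument gives a pure Nash equilibrium (pNE) within a factor $O(\log N)$ of the optimum, and this is tight on directed networks. We know of no better earlier bound for the games studied here. A different timed model appears in [5].

For untimed undirected networks, the best pNE is within a constant factor for broadcast games [6] and for quasi-bipartite multicast games [7]. All players have a common destination in both cases. A recent preprint [8] proves $O(\log\log N)$ for a common destination and $O((\log\log N)^2)$ for arbitrary pairs. In these games, players share an edge without having to meet in time. Our bound is constant for arbitrary pairs and requires such meetings, but it concerns correlated equilibria on complete graphs. It does not bound the pNE of the untimed game.

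Incentive compatible recommendations are the correlated equilibria of Aumann [9], extended to uncertain states by Bergemann and Morris [10]. Ashlagi, Monderer and Tennenholtz [11] compared the best correlated equilibrium with the optimum and with the best Nash equilibrium. Nachbar and Xu [12] related the gain from signaling to the price of anarchy.

Our construction is related to light spanners. Constant stretch at a constant multiple of the spanning tree length is possible in doubling metrics [13], but impossible in general metrics [14]. We avoid this obstruction because a ride may be discounted at a logarithmic charge. Several of our steps adapt known ideas:

- Lemma 2 charges shortcuts at all scales to one decreasing quantity, as is done for light spanners in [15, 16]. See also [17].
- Lemma 3 combines greedy Steiner trees [18] with hierarchical nets [19].
- Lemma 4 follows the clustering and interconnection method of Elkin and Peleg [20].

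### 1.2 Our contributions and paper structure

The main result is Theorem 3. It gives an exactly incentive compatible policy of cost $O(1)$ times the optimum for $N$ players on a complete metric graph with $V$ nodes, ample vehicles and seats, and a horizon $T\ge 2N^2V^2$. The constant is large and we do not optimize it. The main tool is Theorem 2, which holds for every finite metric space. Theorem 4 is the polynomial-time version with approximate incentives. Theorem 1 shows that neither the symmetry of lengths nor the supply of vehicles can be dropped.

Section 2 sets up the model. Section 3 contains the theorems and their proofs. Section 4 gives the lower bound examples, and a directed example in which signaling beats every pNE by a logarithmic factor.

## 2 The Models

### 2.1 Ride sharing games

We use the model of [1]. There are $N$ players, and $M$ vehicles with $w$ seats each. They move on a simple directed graph with $V$ nodes and a loop at every node. Time runs from $1$ to $T$, and each player traverses one edge in each of the $T-1$ periods. Players choose their whole walks simultaneously. We write $N_{et}$ for the number of players on edge $e$ in period $t$.

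Vehicles follow the *first-fit linear allocation* of [1]. If a node holds $k$ times as many vehicles as players, each outgoing edge $e$, including the loop, receives at least $\lfloor kN_{et}\rfloor$ of them. Leftover vehicles are assigned by largest remainder. Vehicles at a node without players stay there. The players on an edge fill one vehicle before using another.

**Definition 1 (Door-to-door game).** A ride sharing game with this allocation is *door-to-door* if the following hold.

- Player $i$ may choose any walk from his origin $o_i$ to his destination $z_i$.
- Seats are ample: $N\le w$.
- Each edge has a length $d_e\ge0$, and loops have length $0$.
- A player pays $d_ef(s)$ on edge $e$ if his vehicle carries $s$ players, and $d_ef(0)$ if he has no vehicle. The function $f$ is nonincreasing, with
$$f(1)=1,\qquad 1\le sf(s)\le 2\quad(1\le s\le N).$$

This includes the equal split $f(s)=1/s$. It also includes $f(s)=2/(s+1)$, which up to scale is the cost function of [1, Sections 4.1–4.3] for $s\le w$. The total payment of player $i$ in profile $\mathbf a$ is $c_i(\mathbf a)$. We use three further hypotheses.

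- **H1:** The graph is complete and its lengths form a metric $d$.
- **H2:** Initially, every node holds at least as many vehicles as players.
- **H3:** $T\ge 2N^2V^2$.

H1 describes any connected two-way road network in which a ride runs nonstop from pick-up to drop-off along a shortest path. H2 holds if each player starts with a vehicle.

**Lemma 1.** *In a door-to-door game satisfying H2, every profile has*
$$c_i(\mathbf a)=\sum_{(e,t)\in a_i}d_ef(N_{et}).\tag{1}$$

*Proof.* If $k\ge1$ at every occupied node, each edge receives at least $N_{et}$ vehicles. Hence the condition in H2 holds at the next time, and by induction at all times. Since $N\le w$, all players on an edge sit in one vehicle. ∎

H2 is used only through (1), so any supply rule that gives each moving group a vehicle would serve equally well.

### 2.2 Basic notions of efficiency

The social cost is $C(\mathbf a)=\sum_ic_i(\mathbf a)$, and $\mathrm{OPT}$ is its minimum. The *price of anarchy* (PoA) is the largest social cost of a pNE divided by $\mathrm{OPT}$. Under H2, Rosenthal's function
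$$\Phi(\mathbf a)=\sum_{e,t}d_e\sum_{s=1}^{N_{et}}f(s)$$
is an exact potential, and $C\le\Phi\le2(1+\ln N)\,C$. Its minimizer is therefore a pNE of cost at most $2(1+\ln N)\,\mathrm{OPT}$, as in [4].

### 2.3 Signaling on ride sharing games

A *policy* $\sigma$ is a publicly known distribution over profiles. The mediator draws $\hat{\mathbf a}$ from $\sigma$ and tells player $i$ only $\hat a_i$.

**Definition 2 (Incentive compatible).** A policy is *$\varepsilon$-incentive compatible* ($\varepsilon$-IC) if
$$\mathbb E[c_i(b_i,\hat{\mathbf a}_{-i})\mid\hat a_i]\ \ge\ (1-\varepsilon)\,\mathbb E[c_i(\hat{\mathbf a})\mid\hat a_i]$$
for every player $i$, every $\hat a_i$ of positive probability, and every strategy $b_i$. It is *IC* if this holds with $\varepsilon=0$.

**Definition 3 (Mediated ratio).** The *mediated ratio* is the minimum of $\mathbb E_\sigma[C]/\mathrm{OPT}$ over IC policies.

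This is the quantity that [1] reports as the PoA after coordination. It measures the equilibrium in which the recommendations are followed. Other equilibria may still exist.

## 3 Result

We begin with the obstacles.

**Theorem 1.** *For every $N$, every $f$ as in Definition 1, and every $T\ge4$, there are door-to-door games of each of the following kinds.*

1. *H1 and H2 hold, and the PoA is at least $N/2$.*
2. *H1 holds, $M=1$, and the mediated ratio is at least $N/6$.*
3. *H2 holds, the graph is complete with asymmetric lengths obeying the triangle inequality, and the mediated ratio is at least $(\ln N)/6$.*

*Proof.* See Sections 4.1, 4.2 and 4.3. ∎

The positive result rests on the following accounting. We give each ride a quota of riders, chosen so that nobody wants a shortcut while the quotas are met. The quotas need not actually be met. If a ride of length $d$ loses its last $\ell$ riders one by one, the fares they escape add up to only $O(d(1+\ln\ell))$. This will bound what they spend on shortcuts.

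**Definition 4 (Timetable).** A *ride* $g$ in a finite metric space $(X,d)$ is an ordered pair of distinct points together with a *quota* $\ell_g\ge1$. Its length $d_g$ is the distance between the points, and its *nominal fare* is $d_g/\ell_g$. A *timetable* is a finite ordered list of rides, in which a pair may occur more than once. Its *weight* is
$$W=\sum_gd_g(1+\ln\ell_g).$$

**Definition 5 (Taut route).** A *route* is a subsequence of a timetable that forms a path with distinct stops. It is *taut* if, for any two of its stops $u$ and $v$, the nominal fares of the rides between them sum to at most $d(u,v)/8$.

We shall construct a timetable of small weight with a taut route for every pair. Until the end of the proof of Theorem 2, fix $(X,d)$ with $|X|\ge2$ and a spanning tree of length $L$. Scale $d$ so that distinct points are at least $3$ apart, and put $r_j=100^j$.

The first step enlarges the tree so that large shortcuts remain only near a few points.

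**Lemma 2.** *There are a set $U$ of pairs, containing the spanning tree, and sets $Z_1,Z_2,\ldots\subseteq X$ with the following properties. Here $d_U$ is the shortest path distance in $U$.*

1. *The total length of $U$ is at most $3L$, and $\sum_jr_j|Z_j|\le200L$.*
2. *If $j\ge1$, $d(x,y)\le r_j/100$ and $d_U(x,y)>r_j$, then $d_U(x,Z_j)\le r_j$.*

*Proof.* We construct $U_0\subseteq U_1\subseteq\cdots$, with path metrics $d_0,d_1,\ldots$, where $U_0$ is the spanning tree. We also maintain an auxiliary tree $S_j$, whose edges are real intervals, and a map $\pi_j:X\to S_j$ such that
$$d_j(x,y)\le\operatorname{dist}_{S_j}(\pi_jx,\pi_jy)+r_j\qquad(x,y\in X).\tag{2}$$
Initially $S_0$ is the spanning tree and $\pi_0$ is the inclusion.

Consider step $j\ge1$ and write $r=r_j$. Call $x$ *exposed* if some point $y_x$ satisfies $d(x,y_x)\le r/100$ and $d_{j-1}(x,y_x)>r$. Fix one such $y_x$. Let $Z_j$ be a maximal set of exposed points whose pairwise $d_{j-1}$-distances exceed $r$. The final set $U=\bigcup_jU_j$ has $d_U\le d_{j-1}$, so maximality gives property 2. No point is exposed once $r_j\ge L$.

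*Trimming.* Root $S_{j-1}$ anywhere. Let $S'$ consist of the root and all points that have a descendant at distance at least $r/100$. Let $\lambda$ be the number of non-root leaves of $S'$. A path of length $r/100$ has been removed below each of them, so the tree has become shorter by at least $\lambda r/100$.

For $x\in X$, let $x'$ be the point of $S'$ nearest to $\pi_{j-1}x$. It is within $r/100$ of $\pi_{j-1}x$. With $b=3r/100$, (2) gives
$$d_{j-1}(x,y)\le\operatorname{dist}_{S'}(x',y')+b.\tag{3}$$
If $Z_j$ is empty, take $U_j=U_{j-1}$, $S_j=S'$ and $\pi_jx=x'$. Assume from now on that it is not.

*Selection.* For $x\in Z_j$, let $I_x$ be the closed ball of radius $r/3$ about $x'$ in $S'$. By (3), these balls are disjoint and $y_x'\notin I_x$. In particular $\lambda\ge1$, so the root, leaves and branch points of $S'$ number at most $2\lambda$. Discard the balls that contain one of these points. Each remaining $I_x$ is a segment of length $2r/3$ with midpoint $x'$.

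Among the remaining points of $Z_j$, draw an arrow from $x$ to $u$ if $y_x'\in I_u$. Out-degrees are at most one, so every subgraph has a vertex of degree at most two, and the graph is 3-colorable. Let $Z'$ be a largest color class. Then $2\lambda+3|Z'|\ge|Z_j|$, and $y_x'\notin I_u$ for all $x,u\in Z'$.

*Exchange.* Process the points $x\in Z'$ in turn. Add the pair $\{x,y_x\}$ to $U_{j-1}$. In the auxiliary tree, join $x'$ to $y_x'$ by a new edge of length $d(x,y_x)+b\le4r/100$. Earlier exchanges have neither touched $I_x$ nor removed $y_x'$. The resulting cycle therefore contains one half of $I_x$. Delete the interior of that half. We again have a tree, and it is shorter by at least $r/3-4r/100\ge r/4$.

Call the results $U_j$ and $S_j$. Put $\pi_jx=x'$ if this point survives. Otherwise let $\pi_jx$ be the midpoint of the segment $I_u$ that contained $x'$.

To verify (2), let $S^+$ be $S'$ with all the new edges added and nothing deleted. A path in $S^+$ from $x'$ to $y'$ with $k$ new edges contains $k+1$ paths in $S'$, each joining images of points of $X$. Applying (3) to these paths loses $(k+1)b$, while the new edges contain a surplus of $kb$. Hence $d_j(x,y)\le\operatorname{dist}_{S^+}(x',y')+b$. Moreover $S_j\subseteq S^+$, and $\pi_jx$ is within $r/3$ of $x'$ in $S^+$. Since $b+2r/3\le r$, (2) follows.

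In step $j$ the auxiliary tree has lost length at least
$$\frac{\lambda r}{100}+\frac{|Z'|r}{4}\ \ge\ \frac{r|Z_j|}{200}.$$
It started with length $L$, so $\sum_jr_j|Z_j|\le200L$. The added pairs have total length at most $\sum_j|Z_j|r_j/100\le2L$. ∎

Put $K=2\cdot10^4$. In the complete graph on $X$, give a pair $\{x,y\}$ length $d(x,y)$ if it belongs to $U$, and length $Kd(x,y)$ otherwise. Let $D$ be the resulting shortest path metric. Then
$$d\le D\le Kd,\qquad D\le d_U\le L.$$
Let $J$ be the least integer with $r_J\ge10^6L$.

**Lemma 3.** *The set $X$ can be partitioned into sets called* needles*, each with a* level *in $\{0,\ldots,J\}$ and a point called its* head*. Writing $Y_j$ for the union of the needles of level at least $j$, the set $Y_J$ is a single point and the following hold in the metric $D$.*

1. *A needle of level $j$ is the vertex set of a shortest path that starts at its head and has length at most $r_j$.*
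2. *Distinct needles in $Y_j$ are more than $r_j$ apart.*
3. *Every point is within $2r_j$ of $Y_j$.*
4. *The sum of $r_{\mathrm{level}(Q)}$ over all needles $Q$ is $O(L)$.*

*Proof.* Start with one point as the needle of level $J$. Let $Y$ denote the union of the needles built so far. For $j=J-1,\ldots,0$, repeat the following while some point $p$ has $D(p,Y)>2r_j$. Take a shortest path from $p$ to a nearest point of $Y$. Its vertices within $r_j$ of $p$ form a new needle with level $j$ and head $p$.

This needle is more than $r_j$ from all earlier ones, and properties 1–3 follow. Since distinct points are at least $3$ apart, $Y_0=X$.

For a point $x\notin Y_J$, let $x^+$ be its successor on the path used to build its needle. For a needle of level $j$, the edges $xx^+$ have total $D$-length greater than $r_j$. As $r_J=O(L)$, it suffices to prove $\sum_xD(x,x^+)=O(L)$.

For distinct $x,y\notin Y_J$ we have
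$$D(x,y)\ge\min\{D(x,x^+),D(y,y^+)\}.\tag{4}$$
If $x$ and $y$ belong to one needle, this holds because they lie on a shortest path. If the needle of $y$ was built earlier, it holds because $xx^+$ begins a shortest path from $x$ to a set containing $y$.

Each pair in $U$ occurs as $xx^+$ at most twice, so these edges contribute at most $6L$. Now consider the edges $xx^+\notin U$ with $2r_j<D(x,x^+)\le2r_{j+1}$. They lie on shortest paths, so $D(x,x^+)=Kd(x,x^+)$. This gives $j\ge1$ and $d(x,x^+)\le r_j/100$. Also $d_U(x,x^+)\ge D(x,x^+)>r_j$. By Lemma 2, $D(x,Z_j)\le r_j$.

By (4), these points $x$ are more than $2r_j$ apart, so there are at most $|Z_j|$ of them. The edges outside $U$ thus contribute at most $\sum_j2r_{j+1}|Z_j|=O(L)$. ∎

A needle may have very many nearby needles, and we cannot afford a ride to each of them. The next lemma connects them through hubs. It is the only place where unbounded quotas are used.

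**Lemma 4.** *For every $P\subseteq X$ and $r>0$, there is a timetable on $P$ of weight $O(r|P|)$ in which any two distinct points with $d(u,v)\le r$ are joined, in each direction, by a route of nominal fare at most $8r$.*

*Proof.* We construct graphs $F_m$ on sets $P_m$, with edges of $d$-length at most $5^mr$. Let $P_0=P$, and let $F_0$ join all pairs at distance at most $r$.

Call a vertex of $F_m$ *busy* if its degree is at least $20$. Let $P_{m+1}$ be a maximal set of busy vertices that are pairwise at least three edges apart in $F_m$. Their neighborhoods are disjoint, so $|P_{m+1}|\le|P_m|/20$. Each busy vertex $v$ has a *parent* in $P_{m+1}$ within two edges, which is $v$ itself if $v\in P_{m+1}$. Whenever two adjacent busy vertices have distinct parents, join those parents in $F_{m+1}$. Such an edge has length at most $5^{m+1}r$.

Stage $m$ has the following rides, all with quota $10^m$:

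- an *up* ride from each busy vertex outside $P_{m+1}$ to its parent, and the reverse *down* ride;
- *cross* rides in both directions on each edge with an end that is not busy.

List the up rides by increasing stage, then all cross rides, then the down rides by decreasing stage. Each vertex of $P_m$ accounts for length at most $38\cdot5^mr$. The weight is therefore at most
$$38r|P|\sum_{m\ge0}4^{-m}(1+m\ln10)=O(r|P|).$$

Given $u$ and $v$, replace both by their parents as long as they are distinct and both busy. They remain equal or adjacent. When this stops, they are equal or joined by a cross ride. We obtain a walk that follows the order of the list and has nominal fare at most $\sum_m4\cdot5^mr/10^m=8r$. Erasing its cycles gives a route. ∎

We now define the timetable on $X$. It has three consecutive parts. All quotas are $1$, except those supplied by Lemma 4.

- **Part I.** For $j=0,\ldots,J-1$ in turn, and for each needle of level $j$, list the rides along the needle toward its head, in the order of travel. Follow them with an *exit* ride from the head to a $D$-nearest point of $Y_{j+1}$.
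- **Part II.** For each needle and each of its two directions, list the rides along it in the order of travel. Then, for each $j\in\{0,\ldots,J\}$, list the timetable of Lemma 4 for the heads of levels $j,j+1,j+2$, with $r=4r_{j+2}$.
- **Part III.** Repeat Part I with both the order and the directions reversed.

A needle of level $j$ contributes weight $O(r_j)$, since its head takes part in at most three applications of Lemma 4. By Lemma 3, the total weight is $O(L)$.

**Definition 6 (Ascent).** The *ascent* from $u$ follows the needle of $u$ to its head, takes the exit, and repeats this until it reaches $Y_J$. Its first stop in $Y_j$ is denoted by $y_j(u)$. A *descent* is a reversed ascent.

The needles on an ascent have strictly increasing levels. Thus ascents are routes in Part I, and descents are routes in Part III. If the ascent from $u$ meets a needle of level $k$, it enters that needle at $y_k(u)$.

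**Lemma 5.** *The following hold, with lengths measured in $D$.*

1. *The ascent from $u$ to $y_j(u)$ has length at most $3r_j$.*
2. *If $v\in Y_j$ and $D(u,v)\le r_j/4$, then $y_j(u)$ lies on the needle of $v$.*
3. *Suppose that the ascent from $u$ meets the needle $Q$ of a point $v\ne u$. The path that follows the ascent until it enters $Q$, and then follows $Q$ to $v$, has length at most $2401\,D(u,v)$.*

*Proof.* (1) The length is at most $\sum_{i<j}(r_i+2r_{i+1})\le3r_j$.

(2) If $u\in Y_j$, apply Lemma 3(2). Otherwise $y=y_j(u)$ is reached by the exit from a head $p$ of some level $i<j$. By (1), $D(u,p)\le4r_i\le r_j/25$. The point $y$ is nearest to $p$ in $Y_{i+1}$, and this set contains $v$. Hence
$$D(y,v)\le2D(p,v)\le2\left(\tfrac14+\tfrac1{25}\right)r_j<r_j.$$
By Lemma 3(2), $y$ and $v$ lie on the same needle.

(3) Let $i\ge0$ be least with $r_i\ge4D(u,v)$. Then $i\ge1$, so $r_i<400D(u,v)$. Let $k$ be the level of $Q$. If $k\le i$, the ascent enters $Q$ within length $3r_i$ by (1). If $k>i$, the same is true because $y_i(u)\in Q$ by (2). The remaining part runs along a shortest path, so its length is at most $3r_i+D(u,v)$. The total is at most $6r_i+D(u,v)$. ∎

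**Theorem 2.** *Every finite metric space with a spanning tree of length $L$ has a timetable of weight $O(L)$ that contains a taut route from every point to every other point. The implied constant is absolute.*

*Proof.* We find routes in the timetable above on which the nominal fare between any two stops $u,v$ is $O(D(u,v))$. Since $D\le Kd$, multiplying all quotas by one absolute constant then makes these routes taut. This increases the weight by a constant factor only. Note that the nominal fare of any ride is at most its $D$-length.

Fix distinct points $o$ and $z$. Let $j\ge0$ be least with $D(o,z)<r_{j+2}$. The choice of $J$ gives $j+3\le J$. We use the following observation.

($*$) If $u$ lies on the ascent from $o$, $v$ lies on the ascent from $z$, and $D(u,v)\le r_j/4$, then $u\in Y_j$ or $v\in Y_j$.

Indeed, otherwise $Y_j\ne X$, so $j\ge1$ and $D(o,z)\ge r_{j+1}$. Lemma 5(1) would then give $D(u,v)\ge r_{j+1}-6r_j>r_j/4$.

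*Case 1: $y_{j+3}(o)$ and $y_{j+3}(z)$ lie on one needle.* Let $k\in\{j,\ldots,j+3\}$ be least such that $y_k(o)$ and $y_k(z)$ lie on one needle $Q$. Ascend from $o$ to $y_k(o)$, follow $Q$ to $y_k(z)$ in Part II, and descend to $z$. The total fare is at most $12r_k+D(o,z)=O(r_j)$.

Lemma 5(3), read forward or backward, covers every pair of stops except those with $u$ before $Q$ and $v$ after $Q$. For such a pair it suffices to show $D(u,v)>r_j/4$, which also shows that the stops are distinct.

Suppose instead that $D(u,v)\le r_j/4$. By ($*$) and symmetry, assume $v\in Y_j$. Since $v\notin Y_k$, its needle has a level $i$ with $j\le i<k$. By Lemma 5(2), the ascent from $u$ meets this needle, and hence so does the ascent from $o$. The needle then contains both $y_i(o)$ and $y_i(z)$, contrary to the choice of $k$.

*Case 2: they lie on different needles.* Let $Q_o$ and $Q_z$ be the needles of $y_j(o)$ and $y_j(z)$. They are distinct, because two ascents that meet a common needle visit the same needles afterwards.

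Both have level at most $j+2$. Indeed, suppose $y_j(z)\in Y_{j+3}$. Since
$$D(o,y_j(z))\le r_{j+2}+3r_j\le r_{j+3}/4,$$
Lemma 5(2) puts $y_{j+3}(o)$ on $Q_z$, which is Case 1. The argument for $Q_o$ is symmetric.

The heads $p_o$ and $p_z$ of these needles are at $D$-distance at most $3r_{j+2}+6r_j\le4r_{j+2}$. Ascend from $o$ to $p_o$, take the route of Lemma 4 to $p_z$ in Part II, and descend to $z$. The total fare is $O(r_j)$.

Divide the stops into groups. The stops from $o$ to $p_o$ form the first group, and those from $p_z$ to $z$ form the last. Each stop in between is a group by itself, and is the head of a needle in $Y_j$ other than $Q_o$ and $Q_z$. Lemma 5(3) covers pairs within a group. It remains to show that stops in different groups are more than $r_j/4$ apart.

For two stops in between, this is Lemma 3(2). A stop $u$ in the first group has $y_j(u)\in Q_o$. By Lemma 5(2), it is more than $r_j/4$ from every point of $Y_j\setminus Q_o$. The same holds for the last group with $Q_z$. The only pairs left have one stop in the first group and one in the last, both outside $Y_j$. These are covered by ($*$). ∎

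We return to a door-to-door game satisfying H1 and H2. Hiding departure times does not by itself give exact incentives, because a player can still guess a time and be lucky. The following definitions treat such guesses as explicit options.

**Definition 7 (Schedule).** A *schedule* is an ordered list of *slots*. Each slot is reserved for one non-loop edge and holds one or more disjoint nonempty sets of players, called *parties*. For each player $i$, the edges of the slots in which he appears must form, in order, a simple path from $o_i$ to $z_i$.

Given a positive integer $B$, a schedule defines a policy. The slots receive consecutive blocks of $B$ periods. Each party independently draws a uniform period from the block of its slot. A player is told to move in the periods of his parties and to wait otherwise. There are at most $N(V-1)$ slots, so $N(V-1)B$ periods suffice.

Suppose that each player has a taut route in a timetable of weight $W$. The route is empty if $o_i=z_i$. The *initial schedule* has one slot for each ride that is used, in timetable order. The only party in this slot consists of all players whose routes contain the ride. We call these parties *pools*. They may lose members later but never gain any.

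**Definition 8 (Plan).** A *plan* available to player $i$ is a simple path from $o_i$ to $z_i$ through slots in increasing order. On each edge he does one of two things:

- he stays in a pool to which he currently belongs;
- he forms a party by himself, either in an existing slot for that edge or in a new slot inserted anywhere.

In an *update*, his present memberships are replaced by the plan, and empty parties and slots are discarded. The *cost* of a plan is his expected cost in the resulting schedule.

A *gap* of a plan is a maximal run of rides on the player's original route whose pools he does not use. Its *span* is the distance $d$ between its ends. A plan is *direct* if it crosses each gap by a single edge in a new slot. A direct plan is available for every subset of his current pools, since its stops form a subsequence of the original stops.

Let $q_g$ be the expected cost of staying in pool $g$. If the pool currently has $k$ members, then
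$$q_g\le d_gf(k)\le2d_g/k.\tag{5}$$
For a set $\mathcal P$ of the player's pools, let $\Gamma(\mathcal P)$ be the total span of the gaps. Every plan that uses exactly these pools has cost at least
$$\sum_{g\in\mathcal P}q_g+(1-N/B)\,\Gamma(\mathcal P),\tag{6}$$
provided $B\ge N$. This follows from the triangle inequality and the fact that a one-player party travels alone with probability at least $1-N/B$. The direct plan costs exactly $\sum_{g\in\mathcal P}q_g+\Gamma(\mathcal P)$. We call the direct plan that keeps all current pools the player's *fallback*.

**Lemma 6.** *Consider a schedule obtained by updates, and condition on any recommendation to player $i$. The expected cost of obeying equals the cost of his current plan. The expected cost of any other walk is at least the cost of some available plan.*

*Proof.* The recommendation reveals the periods of his own parties. The periods of all other parties remain independent and uniform. Thus the number of riders from other parties has the same distribution in every period of a given block. This proves the first claim.

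Take any walk and replace its cycles by waiting. By (1), this does not increase its cost. Consider a remaining move, on edge $e$ in period $t$.

- Suppose $t$ belongs to a slot for $e$ in which $i$ has a party. The move costs at least as much as staying in that party, because choosing another period can only lose him its other members.
- Suppose $t$ belongs to a slot for $e$ in which he has no party. The move costs the same as forming a one-player party in that slot.
- Otherwise nobody else uses $e$ in period $t$. The move costs $d_e$, as it would in a new slot.

The existing slots in the first two cases are distinct, because the edges of a simple path are distinct. They occur in increasing order, and the new slots can be inserted among them. This gives the required plan. ∎

**Lemma 7.** *Start from the initial schedule and make finitely many updates, each to a plan that costs no more than the updating player's fallback. Assume that $B\ge2NV$, or that only direct plans are adopted. Then the costs of the final fallbacks sum to at most $10W$.*

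*Proof.* If player $i$ leaves pool $g$, let $k_{ig}$ be its size just before he leaves. Suppose that an update changes his total span from $\Gamma$ to $\Gamma'$. Compare the new plan with his fallback and cancel the pools that he keeps. By (5) and (6), or by the exact cost of a direct plan,
$$\Bigl(1-\frac1{2V}\Bigr)\Gamma'\le\Gamma+\sum_{g\text{ left in this update}}\frac{2d_g}{k_{ig}}.$$
His total span is initially zero and changes only when he leaves a pool. This happens in fewer than $V$ updates, and $(1-\frac1{2V})^V\ge\frac12$. Hence his final total span $\Gamma_i$ satisfies
$$\Gamma_i\le4\sum_{g\text{ left by }i}\frac{d_g}{k_{ig}}.\tag{7}$$

The rides he has left are exactly those in his final gaps. By tautness, their nominal fares $d_g/\ell_g$ sum to at most $\Gamma_i/8$. The terms with $k_{ig}\ge\ell_g$ therefore contribute at most $\Gamma_i/2$ to the right side of (7). It follows that
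$$\Gamma_i\le8\sum_{\substack{g\text{ left by }i\\k_{ig}<\ell_g}}\frac{d_g}{k_{ig}}.$$

Pools only shrink, so for fixed $g$ the numbers $k_{ig}$ are distinct positive integers. Summing over players gives
$$\sum_i\Gamma_i\le8\sum_gd_g(1+\ln\ell_g)=8W.$$
By (5), the remaining members of pool $g$ together pay at most $2d_g$ for it. These payments add at most $2W$. ∎

We can now prove the main result.

**Theorem 3.** *There is an absolute constant $\gamma$ such that a door-to-door game has an IC policy of expected social cost at most $\gamma\,\mathrm{OPT}$ if*

- *H1: the graph is complete and its lengths form a metric,*
- *H2: every node initially holds at least as many vehicles as players, and*
- *H3: $T\ge2N^2V^2$.*

*Proof.* Let $L^*$ be the minimum length of a forest that connects $o_i$ to $z_i$ for every $i$. In any profile, the edges used connect all these pairs. Since $sf(s)\ge1$, each used edge contributes at least its length to the social cost. Hence $\mathrm{OPT}\ge L^*$.

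Apply Theorem 2 to the vertex set of each tree of an optimal forest, and concatenate the timetables. Every player obtains a taut route, and the total weight is $W=O(L^*)$.

Set $B=2NV$. By H3, every schedule fits into the day. Starting from the initial schedule, repeatedly let a player update to a cheapest available plan if it is strictly cheaper than his current plan.

This process terminates. To see this, consider $\mathbb E[\Phi]$ under the policy of the current schedule. Subtracting the expected cost of player $i$ leaves the expected Rosenthal function of the other players. That is a sum over slots, and each term depends only on the edge and on the parties with $i$ removed. An update by $i$ does not change it. Each update therefore strictly decreases $\mathbb E[\Phi]$, and there are only finitely many schedules.

At termination, every current plan is a cheapest available plan. By Lemma 6, the policy is IC. The fallback is always available, so all updates satisfy the condition of Lemma 7, and each final cost is at most the cost of the final fallback. The expected social cost is thus at most $10W=O(\mathrm{OPT})$. ∎

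Two extensions connect Theorem 3 with the other features of [1].

*Round trips.* Suppose that common checkpoint times divide the day into stages of at least $2N^2V^2$ periods each, and that each player must be at a prescribed node at each checkpoint. Strategy sets are then products over stages, and by (1) the costs and the optimum add over stages. Drawing the policies of the stages independently gives the same constant $\gamma$ for any number of stages.

*Bayesian games.* Suppose that a state known to the mediator determines the lengths and the initial vehicle locations, and that H1–H3 hold in every state. Use the policy of Theorem 3 in each state. The incentive inequalities hold state by state, so they also hold after averaging with any player's prior. The result is a Bayes correlated equilibrium with ratio at most $\gamma$.

We do not have a polynomial bound on the number of updates in the proof of Theorem 3. A small tolerance removes this difficulty.

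**Theorem 4.** *Let $0<\varepsilon<1$. For a door-to-door game with rational data satisfying H1, H2 and $T>NV\lceil N/\varepsilon\rceil$, one can compute in polynomial time a schedule whose policy is $\varepsilon$-IC and has expected social cost $O(\mathrm{OPT})$. The implied constant does not depend on $\varepsilon$.*

*Proof.* A forest of length at most $2L^*$ that connects all pairs can be found in polynomial time [21]. The construction in Theorem 2 uses shortest paths, greedy maximal sets, greedy colorings and elementary operations on trees. The number of scales is polynomial in the input length. Hence the initial schedule can be computed in polynomial time.

Set $B=\lceil N/\varepsilon\rceil$, and allow only strictly improving updates to direct plans. A cheapest direct plan is a shortest path in an acyclic graph on the stops of the player's original route. His current plan is always his fallback, so each update leaves at least one pool. There are therefore at most $NV$ updates. By Lemma 7, the final cost is at most $10W=O(\mathrm{OPT})$.

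By (6), every available plan costs at least $1-\varepsilon$ times the direct plan with the same pools. At termination, that direct plan costs at least as much as the current plan. By Lemma 6, the policy is $\varepsilon$-IC. ∎

Our results do not decide whether a constant bound holds when seats are scarce ($w<N$), or on incomplete two-way graphs, where riders may get off at every intersection.

## 4 Examples

All games in this section are door-to-door. In Sections 4.1–4.3, $f$ is any function allowed by Definition 1 and $T\ge4$.

### 4.1 A case of large PoA

There are three nodes $o,y,z$, with $d(o,z)=1$ and $d(o,y)=d(y,z)=1/(2f(N))$. All players travel from $o$ to $z$, and $N$ vehicles start at $o$. Thus H1 and H2 hold.

If everyone travels together through $y$, each player pays $1$. A deviator either uses the edge $(o,z)$ alone or uses both $(o,y)$ and $(y,z)$. He pays at least $1$ in either case. This is a pNE of cost $N$, while traveling together directly costs $Nf(N)\le2$. The PoA is at least $N/2$.

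### 4.2 A case of scarce vehicles

Let $d(o,z)=1$ and $d(o,y)=d(y,z)=2$. All players travel from $o$ to $z$, and the only vehicle starts at $y$. Each player can secure a cost of at most $f(0)$ by going directly.

Suppose that an IC policy sometimes recommends a visit to $y$. Among all such recommendations of positive probability, take one that reaches $y$ earliest. The vehicle cannot have moved before then, so the recipient pays at least $2f(0)$. This contradicts IC.

The vehicle is therefore never used, and the social cost is at least $Nf(0)$. If one player instead fetches the vehicle and collects the others, the cost is $2f(0)+2+Nf(N)\le6f(0)$. The mediated ratio is at least $N/6$. Thus signaling cannot in general repair the supply externality identified in [1], even for identical players on three nodes.

### 4.3 A case of asymmetric lengths

This example adapts the directed instance of [4]. Player $k$ starts at $o_k$ with a vehicle and travels to $z$. There is one further node $h$, and
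$$d(o_k,h)=1/N,\qquad d(h,z)=1,\qquad d(o_k,z)=f(k)/2.$$
All other non-loop edges have length $N$. The triangle inequality holds.

Player $k$ can secure a cost of at most $f(k)/2\le1/2$. Each of the other edges costs at least $Nf(N)\ge1$, so an IC policy never recommends one. If no player with index above $k$ ever uses $(h,z)$, player $k$ would pay at least $f(k)$ on it, so he never uses it either. By downward induction, all players go directly.

The social cost is $\sum_kf(k)/2\ge(\ln N)/2$. Meeting at $h$ costs $1+Nf(N)\le3$, so the mediated ratio is at least $(\ln N)/6$. By Section 2.2, this order of growth is tight under H2.

### 4.4 An example of signaling by private departure times

This directed example shows that privacy can achieve what no choice of pNE can. Let $f(s)=1/s$, $n\ge1$ and $T\ge5$, and assume H2. There are $N=2n+2$ players and two shared edges $(h,z)$ and $(p,q)$, both of length $1$.

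- *Commuter* $k\in\{1,\ldots,n\}$ can take $o_k\to h\to z$, or a direct edge $o_k\to z$ of length $1/(k+\frac12)$.
- *Player $0$* can take $o_0\to h\to z\to z_0$ or $o_0\to p\to q\to z_0$.
- Each of $n+1$ *locals* must take $o'\to p\to q\to z'$.

The remaining edges on these paths have length $0$, and there are no other edges apart from loops.

In a pNE, all locals cross $(p,q)$ in the same period. Otherwise a local would gain by joining a group at least as large as his own. Player $0$ can join them for $1/(n+2)$, whereas he pays at least $1/(n+1)$ on $(h,z)$. So he does not use $(h,z)$. The commuter with the largest index $k$ on that edge would then pay at least $1/k$, which is more than his direct edge costs. Hence all commuters go directly, and every pNE costs at least
$$1+\sum_{k=1}^n\frac1{k+1/2}\ge\ln(n+2).$$

Now let the mediator send player $0$ and all commuters over $(h,z)$ in period $2$. It sends the locals over $(p,q)$ in period $2$ or $3$, according to a fair coin whose outcome only they learn. Every player pays $1/(n+1)$. No commuter or local can do better. If player $0$ switches, he misses the locals with probability $1/2$ and expects to pay more than $1/2$.

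The policy is therefore IC, and its social cost is $2$. One hidden bit improves on the best pNE by a factor $\Omega(\log N)$.
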